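\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{A Short Regret Proof for Randomized Greedy Learning\\
in Non-monotone Stochastic Submodular Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit unconstrained submodular maximization when each round reveals only
one noisy reward. Fourati, Aggarwal, Quinn and Alouini showed that their
Randomized Greedy Learning (RGL) algorithm, run on $n$ arms for $T$ rounds, has
expected $\frac12$-regret $\mathcal{O}(nT^{2/3}\log(T)^{1/3})$. Their argument
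conditions on all estimates being accurate and then works through eight cases.
We prove the same theorem, for the same algorithm, from one potential inequality
and one variance computation. The inequality holds however inaccurate the
estimates are, so no concentration bound or clean event is needed. The proof is
self-contained and gives the explicit bound $5nT^{2/3}\log(T)^{1/3}$ for every
$T\ge2$.
\end{abstract}

\section{Introduction}

In a stochastic bandit problem \citep{robbins1952}, an agent learns the value of
its actions only by trying them, and every trial of a poor action costs reward.
In the combinatorial version, an action is a set of base arms. The feedback is
\emph{full-bandit} when the agent sees a single number for the whole set. As
there are exponentially many sets, efficient learning requires some structure,
and a common choice is diminishing returns of the mean reward.

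\begin{definition}\label{def:sub}
A random set function $f$ on a finite set $\Omega$ is submodular in expectation
if its mean $F(S)=\E f(S)$ obeys
\[
F(A\cup\{u\})-F(A)\ \ge\ F(B\cup\{u\})-F(B)
\qquad\text{whenever } A\subseteq B\subseteq\Omega\setminus\{u\}.
\]
\end{definition}

Neither monotonicity of $F$ nor submodularity of individual realizations is
required. For this model, \citet{fourati2023} introduced Randomized Greedy
Learning (RGL) and bounded its $\frac12$-regret. This paper gives a simpler proof
of their bound.

\medskip
\noindent{\bf Contributions:} The algorithm and the rate are due to
\citet{fourati2023}. Our contribution is the analysis.

\noindent{\bf i.} We show that one phase of RGL lowers a natural potential, on
average, by at most three times the estimation error of that phase
(Lemma~\ref{lem:step}). This holds for every outcome of the samples. The only
distinctions left in the proof are one membership test and the tie-breaking rule.

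\noindent{\bf ii.} Because the error enters linearly, it is enough to bound its
mean. This gives the regret theorem at full strength, with an explicit constant
and without any tail inequality (Theorem~\ref{thm:main}).

\noindent{\bf iii.} The same lines cover noise that only has bounded variance.
They also show that the logarithm in the bound comes solely from RGL's choice of
sample size (Remark~\ref{rem:ext}).

\medskip
\noindent{\bf Related Work:} With exact values, beating the ratio $\frac12$ by a
constant takes exponentially many queries \citep{feige2011}, and the randomized
double greedy algorithm of \citet{buchbinder2015} attains $\frac12$. RGL runs that
algorithm on sample means. Our potential repackages the accounting of
\citet{buchbinder2015}, who charge the decline of a hybrid of the optimum to the
growth of the two greedy sets. The square that closes Lemma~\ref{lem:step} is also
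theirs. We do not invoke their theorem, which is the noiseless case of
Corollary~\ref{cor:out}.

The original analysis of RGL \citep{fourati2023} defines a clean event on which
all sample means are accurate, and bounds its probability through Hoeffding's
inequality and a product over the phases. Under that event it treats four sign
patterns of the estimates, each split in two, and finally accounts for the
complementary event. \citet{nie2023} recover the rate from a general
offline-to-online reduction, which also uses a clean event and imports the
robustness of double greedy from \citet{fourati2023}. Robustness of double greedy
is established again by \citet[Lemma~4.4]{bhawalkar2025}. That statement assumes a
uniform bound on the oracle errors, so applying it to sample means would still
call for a concentration step.

Closest in spirit is the work of \citet{zhou2025}, which builds on the online
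analysis of \citet{roughgarden2018}. They write the gain and the loss of a step
for an arbitrary acceptance probability, in the form that we use below, and they
separate the estimation error from the loss computed at the estimates. They study
a different algorithm, with adaptive exploration, and use high-probability events
to obtain logarithmic problem-dependent bounds as well. Finally,
\citet{hassidim2017} observed, for monotone greedy under a cardinality
constraint, that it suffices for each step to be good in expectation.

\section{Problem Statement}\label{sec:problem}

The base arms are $\Omega=\{u_1,\dots,u_n\}$. In round $t=1,\dots,T$ the agent
plays a set $S_t\subseteq\Omega$ and observes only a reward $f(S_t)\in[0,1]$.
Given $S_t$, this reward is independent of the past and has a law that depends
only on $S_t$. The mean $F:2^\Omega\to[0,1]$ satisfies Definition~\ref{def:sub},
and $OPT$ denotes a maximizer of $F$. The expected cumulative $\frac12$-regret is
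\begin{equation}\label{eq:regret}
\E[\mathcal R(T)]
=\frac T2F(OPT)-\sum_{t=1}^T\E[f(S_t)]
=\sum_{t=1}^T\Big(\frac12F(OPT)-\E[F(S_t)]\Big).
\end{equation}
Logarithms are natural.

\section{The RGL Algorithm}

Algorithm~\ref{alg:rgl} restates RGL. It maintains the set $X_i$ of arms accepted
so far and the set $Y_i$ of arms not yet rejected. Phase $i$ spends $4m$ rounds on
arm $u_i$ and then settles it by a coin toss. Hence
$Y_i=X_i\cup\{u_{i+1},\dots,u_n\}$ with $X_i\subseteq\{u_1,\dots,u_i\}$, and in
particular $X_n=Y_n$. The run stops at round $T$ even if phases remain.

\begin{algorithm}[ht]
\caption{RGL \citep{fourati2023}}\label{alg:rgl}
\begin{algorithmic}
\State $X_0\gets\emptyset$, \ $Y_0\gets\Omega$, \
  $m\gets\big\lceil\big(T\sqrt{(25/32)\log T}\big)^{2/3}\big\rceil$
\For{$i=1,\dots,n$}
  \State Play each of $X_{i-1}\cup\{u_i\}$, $X_{i-1}$, $Y_{i-1}$,
    $Y_{i-1}\setminus\{u_i\}$ for $m$ rounds
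  \State Let $\bar f(\cdot)$ denote the four resulting sample means
  \State $\bar a_i\gets\bar f(X_{i-1}\cup\{u_i\})-\bar f(X_{i-1})$, \quad
    $\bar b_i\gets\bar f(Y_{i-1}\setminus\{u_i\})-\bar f(Y_{i-1})$
  \State $a_i'\gets\max(\bar a_i,0)$, \quad $b_i'\gets\max(\bar b_i,0)$
  \State $p_i\gets a_i'/(a_i'+b_i')$, with $p_i\gets1$ if $a_i'=b_i'=0$
  \State With probability $p_i$, \emph{accept}:
    $(X_i,Y_i)\gets(X_{i-1}\cup\{u_i\},\,Y_{i-1})$
  \State Otherwise, \emph{reject}:
    $(X_i,Y_i)\gets(X_{i-1},\,Y_{i-1}\setminus\{u_i\})$
\EndFor
\State Play $X_n$ in all remaining rounds
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}

We study one phase, then the committed set $X_n$, and then the regret. The
quantities that phase $i$ estimates are
\[
\alpha_i=F(X_{i-1}\cup\{u_i\})-F(X_{i-1}),\qquad
\beta_i=F(Y_{i-1}\setminus\{u_i\})-F(Y_{i-1}),
\]
and its error is the random variable
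$\varepsilon_i=\max\{|\bar a_i-\alpha_i|,\,|\bar b_i-\beta_i|\}$. Let $M_i$ be the
best value still attainable after phase $i$, and define a potential $\Phi_i$:
\[
M_i=\max_{X_i\subseteq S\subseteq Y_i}F(S),\qquad
\Phi_i=F(X_i)+F(Y_i)+2M_i .
\]

\begin{lemma}\label{lem:step}
Fix everything that precedes the coin toss of phase $i$, including the rewards of
that phase, and let $\E_i$ denote the average over this toss. Then
$\E_i[\Phi_i-\Phi_{i-1}]\ge-3\varepsilon_i$.
\end{lemma}

\begin{proof}
Write $X=X_{i-1}$ and $Y=Y_{i-1}$, and drop the index $i$ from
$u,p,\alpha,\beta,\varepsilon$ and the estimates. Put $q=1-p$ and $w=a'+b'$. Then
$a'=pw$ and $b'=qw$, also when $w=0$. Since $\bar a\le a'$ and $\bar b\le b'$,
\begin{equation}\label{eq:upper}
\alpha\le pw+\varepsilon,\qquad \beta\le qw+\varepsilon .
\end{equation}
By Definition~\ref{def:sub},
\begin{equation}\label{eq:sandwich}
-\beta\ \le\ F(S\cup\{u\})-F(S)\ \le\ \alpha
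\qquad\text{for all } X\subseteq S\subseteq Y\setminus\{u\}.
\end{equation}

\textbf{Gain.} On average, the toss increases $F(X)+F(Y)$ by
\begin{equation}\label{eq:gain}
p\alpha+q\beta\ \ge\ (p^2+q^2)w-\varepsilon .
\end{equation}
Indeed, if $w>0$, a move has positive probability only when its estimate is
positive. Thus $p\bar a+q\bar b=pa'+qb'=(p^2+q^2)w$, and passing to the true values
costs at most $(p+q)\varepsilon=\varepsilon$. If $w=0$, then $p=1$, and
$\alpha\ge-\beta\ge-\varepsilon$ by \eqref{eq:sandwich} and \eqref{eq:upper}.

\textbf{Loss.} Let $Z$ attain $M_{i-1}$. Accepting leaves $M_i\ge F(Z\cup\{u\})$,
and rejecting leaves $M_i\ge F(Z\setminus\{u\})$. Apply \eqref{eq:sandwich} to
$S=Z\setminus\{u\}$. If $u\notin Z$, rejecting loses nothing and accepting loses at
most $\beta$. If $u\in Z$, accepting loses nothing and rejecting loses at most
$\alpha$. Therefore, by \eqref{eq:upper},
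\begin{equation}\label{eq:loss}
\E_i[M_{i-1}-M_i]\ \le\ \max\{p\beta,\,q\alpha\}\ \le\ pqw+\varepsilon .
\end{equation}

Subtracting twice \eqref{eq:loss} from \eqref{eq:gain} gives
\[
\E_i[\Phi_i-\Phi_{i-1}]\ \ge\ (p-q)^2w-3\varepsilon\ \ge\ -3\varepsilon .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:out}
If $T\ge4nm$, so that all phases finish, then
\[
\E[F(X_n)]\ \ge\ \frac12F(OPT)-\frac{3n}{4\sqrt m}.
\]
\end{corollary}

\begin{proof}
Given the earlier phases, the $4m$ rewards of phase $i$ are independent. Each lies
in $[0,1]$ and so has variance at most $\frac14$. Under this conditioning,
$\bar a_i$ and $\bar b_i$ therefore have means $\alpha_i$ and $\beta_i$ and
variances at most $\frac1{2m}$. Hence
\[
(\E[\varepsilon_i])^2\le\E[\varepsilon_i^2]
\le\E[(\bar a_i-\alpha_i)^2]+\E[(\bar b_i-\beta_i)^2]\le\frac1m .
\]
We have $\Phi_0\ge2F(OPT)$ because $F\ge0$, and $\Phi_n=4F(X_n)$ because $X_n=Y_n$.
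Taking expectations in Lemma~\ref{lem:step} and summing over $i$ yields
\[
4\,\E[F(X_n)]\ \ge\ 2F(OPT)-3\sum_{i=1}^n\E[\varepsilon_i]
\ \ge\ 2F(OPT)-\frac{3n}{\sqrt m}.\qedhere
\]
\end{proof}

It remains to add the cost of exploring. The result is Theorem~1 of
\citet{fourati2023}, with a constant.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:problem}, for all $n\ge1$ and $T\ge2$, RGL
satisfies
\[
\E[\mathcal R(T)]\ \le\ 2nm+\frac{3nT}{4\sqrt m}\ \le\ 5\,n\,T^{2/3}\log(T)^{1/3}.
\]
\end{theorem}

\begin{proof}
At most $4nm$ rounds explore, and each contributes at most $\frac12$ to
\eqref{eq:regret}. Every other round, if there is one, plays $X_n$ and contributes
at most $3n/(4\sqrt m)$ by Corollary~\ref{cor:out}. This proves the first
inequality.

For the second, let $L=T^{2/3}\log(T)^{1/3}$, so that $L\ge1$ and
$m=\lceil(25/32)^{1/3}L\rceil$. Then $0.9L\le m\le2L$, and
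\[
\frac{T}{\sqrt m}\ \le\ \frac{L}{\sqrt{0.9\log T}}\ \le\ \frac43L,
\]
since $0.9\log2>9/16$. The two terms are thus at most $4nL$ and $nL$.
\end{proof}

\begin{remark}\label{rem:ext}
The first inequality of Theorem~\ref{thm:main} holds for any sample size $m\ge1$.
Choosing $m=\lceil T^{2/3}\rceil$ instead gives $\E[\mathcal R(T)]\le5nT^{2/3}$,
with no logarithm. Moreover, boundedness of the rewards was used only through
$0\le F\le1$ and the variance bound. For unbounded rewards with means in $[0,1]$
and variances at most $\sigma^2$, we get $\E[\varepsilon_i]\le2\sigma/\sqrt m$, and
the same proof gives $\E[\mathcal R(T)]\le2nm+3\sigma nT/(2\sqrt m)$.
\end{remark}

\section{Conclusion}

The $\mathcal O(nT^{2/3}\log(T)^{1/3})$ guarantee of RGL rests on two facts. A
phase costs the double greedy potential at most three times its estimation error,
and that error has mean at most $1/\sqrt m$. The estimates never need to be
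accurate simultaneously, which is why the clean event and its analysis can be
dropped.

\end{document}
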